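\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\DG}{D_{\mathcal G}}
\newcommand{\diag}{\operatorname{diag}}

\title{Adaptive control with growing dimensions for stochastic large autoregression:
the critical decay rate and the value of cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how slowly the infinitely many unknown coefficients $\theta_j$ of an autoregression may decay if the system is to be stabilized by feedback. Each of $n$ agents on a strongly connected digraph controls a scalar copy of the same plant, with known unit input gain and independent standard Gaussian noise. Stability and performance refer to the almost sure long-run output power. The answer is governed by $\kappa(\theta)=\limsup_{T}T^{-1}\sum_{j<T}(j+1)\theta_j^2$. A single controller stabilizes every plant with $\kappa<\infty$. A second controller attains the minimum variance for every plant with $\kappa=0$, and hence for all square-summable coefficients. For independent centered Gaussian coefficients with nonincreasing variances, both conditions are necessary, whatever the feedback law. The critical decay rate is therefore $j^{-1/2}$. At this rate cooperation changes the order of the cost. On the class $\kappa\le K$ with $K$ large, the optimal guaranteed cost of a lone agent lies between $\exp(cK^{1/4})$ and $\exp(CK)$, whereas for each fixed $n\ge2$ the optimal cost per agent is $K^{1/(n-1)+o(1)}$. The controllers use probing signals and a least squares recursion that adds one parameter at every step. No boundedness or excitation of the regressors is assumed.
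\end{abstract}

\section{Introduction}
Stochastic regression models with infinitely many parameters describe systems whose order cannot be bounded in advance. They are usually learned with a finite model whose dimension grows with the data, and agents that face the same system can pool their observations. A main reason for developing this theory without independence or stationarity assumptions is its use in feedback control. There the regressors are generated by the controller, so that prediction errors enlarge the regressors and larger regressors produce larger errors.

A basic question is how large a model feedback can handle. We study it for $n$ agents governed by
\begin{equation}\label{model}
y_{t+1,i}=\sum_{j=0}^{t}\theta_j\,y_{t-j,i}+u_{t,i}+w_{t+1,i},\qquad t\ge0,\quad i=1,\dots,n,
\end{equation}
where $y_{t,i}$, $u_{t,i}$ and $w_{t,i}$ are the scalar output, input and noise of agent $i$, and $\theta=(\theta_j)_{j\ge0}$ is common and unknown. If $\theta$ were known, the sum could be cancelled for any sequence whatsoever. Every obstruction to stabilizing the output is thus an obstruction to learning. We ask how fast $\theta_j$ must decay, and how much the agents gain by communicating.

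For linear plants of known finite order, stability and optimality of least squares (LS) self-tuning control were proved in \cite{GuoChen}. Robust designs also tolerate sufficiently small unmodeled dynamics \cite{PLK}. Dimension-free regret bounds for linear quadratic control appear in \cite{Perdomo}, and \cite{Boveiri} treats a large finite number of sparse or low-rank parameters. A separate line of work studies the capability of all feedback laws at once. It has found critical values for nonlinear uncertainty, such as the growth exponent $4$ \cite{Guo97} and the Lipschitz constant $\frac32+\sqrt2$ \cite{XieGuo}; see the survey \cite{GuoICM}. Our question is of this kind, but the plant is linear and the difficulty comes from the number of parameters.

The identification of infinite-order autoregressions by LS with increasing lag is studied in \cite{GHH,LW,LWM}, under absolute summability of the coefficients or stronger conditions. For networks, the distributed LS theory of \cite{XZG} was extended to infinitely many parameters in \cite{GXLZ}. The starting point of this paper is the work of Gan and Liu \cite{GL}, who give a fully recursive distributed algorithm in which new coordinates enter by zero padding. For summable parameters and bounded regressors, they bound its prediction regret by $O(p_t^2\log t)$ plus a truncation term, where $p_t$ is the model dimension. They name the combination with control as future work. In closed loop, however, a bound on the regressors is what has to be proved. To the best of our knowledge, the decay rate that is needed for adaptive stabilization of \eqref{model} has not been determined, even for one agent.

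We show that summability is far from necessary. The relevant quantity is
\begin{equation}\label{kappa}
\kappa(\theta)=\limsup_{T\to\infty}\frac1T\sum_{j<T}(j+1)\theta_j^2 .
\end{equation}
The noise is assumed to be independent standard Gaussian, the graph is strongly connected, and stability means that the time average of the squared outputs is almost surely bounded. The contributions are the following.
\begin{itemize}
\item We find the critical decay rate. One controller stabilizes all plants with $\kappa<\infty$ (Theorem~\ref{th:upper}), and one attains the minimum variance for all plants with $\kappa=0$ (Theorem~\ref{th:opt}). A lower bound valid for every feedback law shows that these conditions are sharp (Theorem~\ref{th:lower} and Corollary~\ref{cor}). In particular, the class $|\theta_j|\le L(j+1)^{-s}$ is stabilizable if and only if $s\ge\frac12$, and a ball of $\ell^q$ is stabilizable if and only if $q\le2$.
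\item We quantify cooperation at the critical rate (Theorem~\ref{th:main}). On the class $\kappa\le K$ with $K$ large, a lone agent must pay at least $\exp(cK^{1/4})$ and can achieve $\exp(CK)$. For fixed $n\ge2$ the optimal cost per agent is $K^{1/(n-1)+o(1)}$. The lower bound holds for centralized control, and the exponent is attained on every strongly connected digraph.
\item We analyze closed-loop LS with as many parameters as time steps. The determinant of the innovation covariance is factored into a nondecreasing and a nonincreasing term. A volume estimate for polynomials of small Mahler measure bounds the first term from below, and takes the place of an excitation condition.
\end{itemize}

Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:concl} discusses what remains open.

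\section{Problem Formulation}\label{sec:form}
\subsection{Notation and function theory}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\top$ for the transpose (without conjugation) and $\I$ for an indicator. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $n$, and subscripts indicate further dependence. The notation $a\asymp b$ means $cb\le a\le Cb$.

The mean over $\omega\in[-\pi,\pi]$ is denoted by $\int_\T$. For a scalar or vector function $f(z)=\sum_sf_sz^s$ that is analytic in the unit disc, and a \emph{scale} $k>0$, put
\[
\|f\|_{r,k}=\Big(\int_\T|f(e^{\mathrm i\omega-1/k})|^r\Big)^{1/r},\qquad
\mathsf M_k(f)=\exp\int_\T\log|f(e^{\mathrm i\omega-1/k})| .
\]
Thus $\mathsf M_k$ is the Mahler measure on the circle of radius $e^{-1/k}$. Norms on the unit circle are written $\|f\|_r$. Since $\log|f|$ is subharmonic, these means are nondecreasing in $k$, and $|f(0)|\le\mathsf M_k(f)\le\|f\|_{1,k}\le\|f\|_{2,k}$. This monotonicity and summation by parts give, respectively,
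\begin{align}
&\|f\|_{1,k}\le e^{-h/k}\|f\|_1&&\text{if $f$ is a polynomial divisible by $z^h$},\label{vanish}\\
&\|f\|_{2,k}^2\le ak/2+b&&\text{if $\textstyle\sum_{s\le t}|f_s|^2\le at+b$ for all $t\ge0$}.\label{abel}
\end{align}
We use outer functions as in \cite{Garnett}, and the following theorem.

\begin{lemma}[Corona theorem with bounds \cite{Carleson,Garnett}]\label{corona}
Let $F$ be an analytic function from an open disc to $\mathbb C^n$ with $\gamma\le|F|\le1/\gamma$, where $\gamma>0$. Then there is an analytic $\chi$ on the disc with $\chi^\top F=1$ and $|\chi|\le C_\gamma$.
\end{lemma}

\subsection{Communication topology}
The agents are the vertices of a digraph $\mathcal G$ of diameter $\DG$, with $\DG=0$ if $n=1$. At each time step a message can be sent along each edge. If $\mathcal G$ is strongly connected, relaying makes the data that one agent holds at time $t$ available to all agents at time $t+\DG$.

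\subsection{System model}
Consider \eqref{model} with $y_{0,i}=w_{0,i}$, and write $y_t,u_t,w_t\in\R^n$ for the stacked signals. A \emph{feedback law} chooses $u_t$ as a measurable function of $y_0,\dots,y_t$ and of a random seed that is independent of $\theta$ and of the noise. The law is \emph{distributed} if each agent uses only its own outputs, its own seed and the messages it has received. The cost per agent is
\[
\bar J=\limsup_{T\to\infty}\frac1{nT}\sum_{t=0}^T|y_t|^2 .
\]
A law \emph{stabilizes} a class of parameters if $\bar J<\infty$ a.s.\ for every $\theta$ in the class. The optimal guaranteed cost $J_n(K)$ is the infimum of all $J$ for which some distributed law gives $\bar J\le J$ a.s.\ for every $\theta$ with $\kappa(\theta)\le K$.

Note that $\kappa(\theta)<\infty$ exactly when the block sums $\sum_{T\le j<2T}\theta_j^2$ are bounded, and $\kappa(\theta)=0$ exactly when they tend to zero. The cost involves only the outputs. For $\theta\notin\ell^2$, even the minimum variance controller with known $\theta$ has inputs of unbounded variance.

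\section{Distributed control algorithm}\label{sec:alg}
The estimator is an LS recursion of dimension $t+1$. It processes $n$ data streams $y_t,x_t\in\R^n$. For \eqref{model} the response is $x_t=y_{t+1}-u_t$. Let $\Phi_t$ be the $(t+1)\times n$ matrix with rows $y_t^\top,y_{t-1}^\top,\dots,y_0^\top$.

\begin{algorithm}[htb]
\caption{Online LS with one new parameter per step}\label{alg:ls}
Given: weights $0<\pi_0\le\pi_1\le\cdots$ and a prior guess $\bar\theta=(\bar\theta_j)$. Initially $H_{-1}$ and $\hat\theta_{-1}$ are empty.

\textbf{Step 1: Augment and predict.}
\begin{gather*}
H^*_{t-1}=\diag(H_{t-1},\pi_t),\qquad \hat\theta^*_{t-1}=\operatorname{col}(\hat\theta_{t-1},\bar\theta_t),\\
\hat x_t=\Phi_t^\top\hat\theta^*_{t-1},\qquad \Sigma_t=I_n+\Phi_t^\top(H^*_{t-1})^{-1}\Phi_t .
\end{gather*}
\textbf{Step 2: Update.}
\[
H_t=H^*_{t-1}+\Phi_t\Phi_t^\top,\qquad \hat\theta_t=\hat\theta^*_{t-1}+H_t^{-1}\Phi_t(x_t-\hat x_t).
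\]
\end{algorithm}

The controller adds two probing signals to the certainty equivalence input. The first consists of independent $N(0,1)$ variables $\eta_{t,i}$. The second is a deterministic sequence $p_{t,i}$, whose purpose is to make the eigenvalues of $\Sigma_t$ comparable. For $n=1$ put $p_{t,1}=0$. For $n\ge2$ let $\alpha=1/(2n-2)$, and fix an integer $b$ so large that
\begin{equation}\label{bchoice}
\sum_{l\ge1}b^{-2l\alpha}+\sum_{l\ge1}b^{2l\alpha}\exp(-b^{2l-1})\le\frac1{2e}.
\end{equation}
With sums over $j\ge0$, define $F=(F_0,F_1)$ and $p=\operatorname{col}(p_1,\dots,p_n)$ by
\[
F_0(z)=\sum_{j\text{ even}}b^{\alpha j}z^{b^j},\qquad F_1(z)=\sum_{j\text{ odd}}b^{\alpha j}z^{b^j},\qquad
p_i(z)=F_0^{\,n-i}F_1^{\,i-1}=\sum_{t\ge0}p_{t,i}z^t .
\]
The pair $F$ is the lacunary construction of Ramey and Ullrich \cite{RU}. For $|z|=e^{-x}$ with $0<x<1$ we have
\begin{equation}\label{probe}
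|F(z)|\asymp x^{-\alpha},\qquad |p(z)|\asymp x^{-1/2},\qquad\text{and}\qquad \sum_{s\le t}p_{s,i}^2\le C(t+1).
\end{equation}
Indeed, the $j$th term has modulus $x^{-\alpha}(b^jx)^\alpha e^{-b^jx}$, and these moduli sum to at most $Cx^{-\alpha}$. Choose $j$ with $1/b\le b^jx<1$. By \eqref{bchoice}, the other terms of the same parity sum to at most half of the $j$th. This proves the first relation and hence the second. The third follows from Parseval's identity at $x=1/(t+2)$.

Algorithm~\ref{alg:ctl} runs in epochs $\ell=1,2,\dots$, and restarts when a performance test fails, as in switching adaptive control \cite{FB}. Its constants are $K\ge1$, $\epsilon\in(0,1]$ and a large number $M$. Throughout the paper,
\[
g=\log M .
\]
Each epoch also uses a common integer $N$, and local numbers $\Lambda_i$ and $\nu_i\ge1$. They are specified in the proof of Theorem~\ref{th:upper}.

\begin{algorithm}[htb]
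\caption{Distributed adaptive control: agent $i$ in an epoch that starts at time $\tau$}\label{alg:ctl}
\textbf{Step 1: Pulse.} Apply $u_{\tau,i}=\Lambda_i$ and then $N$ zero inputs. Put $Y(z)=\sum_{s=0}^Ny_{\tau+1+s,i}z^s$, and define the agent's prior guess by
\[
1-\sum_{j<N}\bar\theta_jz^{j+1}\equiv Y(0)/Y(z)\pmod{z^{N+1}},\qquad \bar\theta_j=0\quad(j\ge N).
\]
Reset the clock so that the present time $\tau+N+1$ becomes $-1$. Put
\[
\pi_j=\frac{N+j+1}K,\qquad \nu_{t,i}=\max\big\{1,\ \nu_i\,2^{-\lfloor\log_2(t+1)\rfloor/g}\big\}\quad(t\ge0).
\]
\textbf{Step 2: Predict.} Let $d_i=0$ and $d_j=\DG$ for $j\ne i$. At time $t\ge0$, apply Algorithm~\ref{alg:ls} to the \emph{normalized streams} $y_{s-d_j,j}/\sqrt{\nu_{t,j}}$ $(s\le t)$ and $x_{s-d_j,j}/\sqrt{\nu_{t,j}}$ $(s<t)$, $j=1,\dots,n$. Entries with a negative time index are replaced by zero. Let $\hat x_{t,i}$ be $\sqrt{\nu_{t,i}}$ times the $i$th entry of the resulting prediction. Put $\hat x_{-1,i}=0$.

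\smallskip
\textbf{Step 3: Control.} For $t\ge-1$ apply
\[
u_{t,i}=-\hat x_{t,i}+\sqrt{M\nu_{t+1,i}}\,\big(p_{t+1,i}+\sqrt\epsilon\,\eta_{t+1,i}\big).
\]
\textbf{Step 4: Monitor.} Let $e_{t,i}=x_{t-1,i}-\hat x_{t-1,i}$. Raise an alarm at time $t\ge0$ if $\sum_{s=0}^te_{s,i}^2>\epsilon M(t+1)\nu_{t,i}$. All agents start the next epoch $\DG$ steps after the first alarm in the network.
\end{algorithm}

\begin{remark}
With one stream, $\pi_j\equiv1$ and $\bar\theta=0$, Algorithm~\ref{alg:ls} is the zero-padded local update of \cite{GL} with dimension $t+1$. The increasing weights express the decay of the coefficients. In Algorithm~\ref{alg:ctl} the normalization changes only when $t+1$ is a power of two, so Step 2 is recursive between these times. The agents relay raw data, which takes $O(n)$ numbers per edge and per step.
\end{remark}

\section{The Main Results}\label{sec:main}
We first study Algorithm~\ref{alg:ls} on arbitrary data. We then prove the lower bounds, the stability of Algorithm~\ref{alg:ctl} and the optimality result, and combine them in the last subsection.

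\subsection{Assumptions}
\begin{assumption}\label{A1}
The variables $w_{t,i}$ are independent $N(0,1)$. If $\theta$ is random, it is independent of them.
\end{assumption}
\begin{assumption}\label{A2}
The digraph $\mathcal G$ is strongly connected.
\end{assumption}

\subsection{Key lemmas}
In Lemmas~\ref{lem:ls}--\ref{lem:iso} the data are deterministic, and $S_t=\sum_{s\le t}|y_s|^2$. For a scalar polynomial $a$ and a vector polynomial $\psi$, we write $(ay)_s$ and $(\psi^\top y)_s$ for the coefficients of $z^s$ in their products with $y(z)=\sum_sy_sz^s$. The first lemma collects standard facts.

\begin{lemma}\label{lem:ls}
In Algorithm~\ref{alg:ls} we have $I\le\Sigma_t\le(1+S_t/\pi_0)I$, and for $v\in\R^n$,
\begin{align}
\det H_t&=\prod_{s\le t}\pi_s\det\Sigma_s,\label{detH}\\
\sum_{s\le t}(x_s-\hat x_s)^\top\Sigma_s^{-1}(x_s-\hat x_s)&=\min_{\vartheta}\Big\{\sum_{j\le t}\pi_j(\vartheta_j-\bar\theta_j)^2+\sum_{s\le t}|x_s-(\vartheta y)_s|^2\Big\},\label{budget}\\
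v^\top\Sigma_tv&=\min_{\psi:\,\psi_0=v}\Big\{\sum_{j\le t}|\psi_j|^2+\sum_{s\le t}\frac{(\psi^\top y)_s^2}{\pi_{t-s}}\Big\}.\label{dual}
\end{align}
\end{lemma}
\begin{proof}
The bounds follow from $H^*_{t-1}\ge\pi_0I$, and \eqref{detH} follows from the matrix determinant lemma. Keep $y$ fixed and consider the model $x_s=(\vartheta y)_s+\xi_s$, with independent $\vartheta_j\sim N(\bar\theta_j,1/\pi_j)$ and $\xi_s\sim N(0,I)$. Algorithm~\ref{alg:ls} is its Kalman filter, and $\Sigma_s$ is the innovation covariance. Both sides of \eqref{budget} equal the quadratic form in the Gaussian density of $(x_0,\dots,x_t)$. The expression in braces in \eqref{dual} is the variance of $\sum_{j\le t}\psi_j^\top x_{t-j}$, and its minimum is the conditional variance of $v^\top x_t$ given the past.
\end{proof}

The next lemma uses the shift structure of the regressors. For constant weights it reduces to an identity familiar from fast recursive LS algorithms \cite{LMF,CK}.

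\begin{lemma}\label{lem:fact}
We have $\det\Sigma_t=A_tB_t$, where
\begin{equation}\label{Adef}
A_t=\min_{a:\,a_0=1}\Big\{\sum_{j\le t}\pi_ja_j^2+\sum_{s\le t}|(ay)_s|^2\Big\}\le\pi_0+S_t
\end{equation}
is nondecreasing in $t$, and $B_t$ is nonincreasing in $t$ with $1/\pi_t\le B_t\le1/\pi_0$.
\end{lemma}
\begin{proof}
The expression in braces is $a^\top H_ta$. Taking $a=1$ gives the upper bound, and truncating $a$ gives the monotonicity. The $(j,l)$ entry of $H_t$ is $\pi_j\I_{\{j=l\}}+\sum_{s\le t}y_{s-j}^\top y_{s-l}$, where $y_s=0$ for $s<0$. Deleting row and column $0$ therefore leaves $H_{t-1}+\Gamma_{t-1}$, where $\Gamma_{t-1}=\diag(\pi_{j+1}-\pi_j)_{j<t}\ge0$. Since $A_t$ is the Schur complement of this block, $\det H_t=A_t\det(H_{t-1}+\Gamma_{t-1})$. By \eqref{detH} the factorization holds with
\[
B_t=\pi_t^{-1}\det\big(I+\Gamma_{t-1}^{1/2}H_{t-1}^{-1}\Gamma_{t-1}^{1/2}\big)\ge\pi_t^{-1},\qquad B_0=\pi_0^{-1}.
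\]
Finally, $H_t\ge\diag(H_{t-1},\pi_t)$ gives $\pi_{t+1}B_{t+1}\le\pi_tB_t\cdot\pi_{t+1}/\pi_t$.
\end{proof}

To bound $A_t$ from below, we show that few signals have a small Mahler measure. The result is related to the volume formula of Chern and Vaaler \cite{CV}, but here the degree is unrestricted and only the first $k$ coefficients are observed. Its role is that of a finite-time Bode integral; see \cite{MD} for the connection between such integrals and entropy.

\begin{lemma}\label{lem:vol}
For each integer $k\ge1$, $m>0$ and $Q\ge1$, there is a compact set $\mathcal E(k,m,Q)\subset\R^k$ of volume at most $m^{k/2}$ with the following property. If $f$ is a real polynomial with $(f_0,\dots,f_{k-1})\notin\mathcal E(k,m,Q)$ and $\|f\|_{2,k}^2\le Qmk$, then
\[
\mathsf M_k(f)^2\ge\frac{c\,mk}{\log^3(eQ)},
\]
where $c$ is an absolute constant.
\end{lemma}
\begin{proof}
All constants in this proof are absolute. Let $G\ge2$, and consider the nonzero real polynomials $\phi$ with
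\begin{equation}\label{nev}
\int_\T\log|\phi|\le0,\qquad \int_\T\log^+|\phi|\le G .
\end{equation}
We claim that their vectors $(\phi_0,\dots,\phi_{k-1})$ lie in a finite union of ellipsoids of total volume at most $(C_0G^{3/2}/\sqrt k)^k$.

Choose $\sigma\in[0,1]$ so that $u=\log^+|\phi|-\sigma\log^-|\phi|$ has mean zero on the unit circle. Then $u$ is even, $u\ge\log|\phi|$ and $\|u\|_1\le2G$. Let $\mathcal P_r$ be the Poisson kernel, and put $r=G^{-1/k}$ and $s=e^{-1/k}$. The kernel
\[
\mathcal Q(\omega)=\mathcal P_r(\omega)\,|1-r^ke^{\mathrm ik\omega}|^2=(1-r^2)\Big|\sum_{j<k}r^je^{\mathrm ij\omega}\Big|^2
\]
is an even trigonometric polynomial of degree less than $k$, and $\|\mathcal Q-\mathcal P_r\|_1\le3/G$. Hence $\|\mathcal Q*u-\mathcal P_r*u\|_1\le6$. Such polynomials form a space of dimension $k$. Its $L^1$ ball of radius $2G+6$ contains $\mathcal Q*u$ and has a $1$-net with at most $(4G+13)^k$ points. Thus some $V$ in this fixed net satisfies $\|\mathcal P_r*u-V\|_1\le7$, and in particular $\int_\T V\le7$. By subharmonicity,
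\[
\log|\phi(rse^{\mathrm i\omega})|\le\mathcal P_s*V+\mathcal P_s*|\mathcal P_r*u-V| .
\]
The last term is even and has mean at most $7$. It varies by a bounded factor on intervals of length $\pi/k$, because $\mathcal P_s$ does. It is therefore at most an even step function $Z$ that takes nonnegative integer values, with sum at most $Ck$, on the $k$ equal subintervals of $[0,\pi]$. There are at most $C^k$ such step functions.

For each pair $(V,Z)$, let $O$ be the outer function with $\log|O|=\mathcal P_s*V+Z$ on the circle and $O(0)>0$. It has real coefficients, and $O(0)\le C$. The function $\phi(rsz)/O(z)$ is bounded by one in the disc, so its first $k$ coefficients lie in the unit ball of $\R^k$. This ball has volume at most $(C/\sqrt k)^k$. The linear map from these coefficients to $(\phi_0,\dots,\phi_{k-1})$ is triangular, with determinant $O(0)^k(rs)^{-k(k-1)/2}\le(C\sqrt G)^k$. Summing over the pairs proves the claim.

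Now put $G=C'\log(eQ)$ and $\rho=\sqrt{mk}/(eC_0G^{3/2})$. Suppose that $f\neq0$, $\|f\|_{2,k}^2\le Qmk$ and $\mathsf M_k(f)\le\rho$. Let $\phi(z)=f(e^{-1/k}z)/\rho$. Jensen's inequality gives $\int_\T\log^+|\phi|\le\frac12\log(1+e^2C_0^2QG^3)\le G$ if $C'$ is large, so \eqref{nev} holds. Undoing the scaling multiplies volumes by at most $(e\rho)^k$. The image of the union of ellipsoids, which contains $0$, is the required set.
\end{proof}

Call a scalar stream \emph{$(m,Q)$-regular at scale $k$} if the vector of its first $k$ values is not in $\mathcal E(k,m,Q)$. If each value of a random stream has conditional density at most $(2\pi m)^{-1/2}$ given the earlier values, then
\begin{equation}\label{regprob}
\mathbb P\{\text{the stream is not $(m,Q)$-regular at scale }k\}\le(2\pi)^{-k/2}\le2^{-k}.
\end{equation}

\begin{lemma}\label{lem:A}
Let $\pi_j\ge(j+1)/K$ for all $j$, where $K>0$. Let $k$ be an integer with $1\le k\le t/2$ and $e^{-t/k}KS_t\le t$. Suppose that $\sum_{s\le t}e^{-2s/k}|y_s|^2\le Qmk$ and that some stream is $(m,Q)$-regular at scale $k$. Then $A_t\ge c\,mk/\log^3(eQ)$, where $c$ is absolute.
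\end{lemma}
\begin{proof}
Discarding the other streams decreases $A_t$ and $S_t$, so we may assume that $y(z)=\sum_{s\le t}y_sz^s$ is scalar. Let $a$ attain the minimum in \eqref{Adef}. Put $h=\lfloor t/2\rfloor$ and $V=2\mathcal K_{2h}-\mathcal K_h$, where $\mathcal K_h$ is the Fej\'er kernel with Fourier coefficients $(1-|j|/h)_+$. The Fourier coefficients of $V$ lie in $[0,1]$, equal $1$ for $|j|\le h$, and vanish for $|j|\ge2h$. Since $\mathcal K_h(\omega)\le C\min\{h,1/(h\omega^2)\}$, we have $\int_\T|V(\omega)||\omega|^{1/2}\le Ct^{-1/2}$.

Let $f=V*y$ and $R=V*(ay)$, so that $\|R\|_2^2\le A_t$. The polynomial $R-af$ is divisible by $z^{h+1}$, and
\[
(R-af)(z)=\int_\T V(\omega)\,\big[a(ze^{-\mathrm i\omega})-a(z)\big]\,y(ze^{-\mathrm i\omega}).
\]
On the unit circle the bracket has squared $L^2$ norm $\sum_ja_j^2|e^{\mathrm ij\omega}-1|^2\le2|\omega|\sum_jja_j^2\le2|\omega|KA_t$. The Cauchy--Schwarz inequality gives $\|R-af\|_1\le C(KA_tS_t/t)^{1/2}$. Since $\mathsf M_k(a)\ge a_0=1$, it follows from \eqref{vanish} that
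\[
\mathsf M_k(f)\le\|af\|_{1,k}\le\sqrt{A_t}\,\Big(1+Ce^{-t/(2k)}\sqrt{KS_t/t}\Big)\le C\sqrt{A_t}.
\]
On the other hand, $f_s=y_s$ for $s<k$, and $|f_s|\le|y_s|$ for all $s$. Lemma~\ref{lem:vol} applied to $f$ finishes the proof.
\end{proof}

Hadamard's inequality controls only a time average of $\log\det\Sigma_t$. The two monotonicities in Lemma~\ref{lem:fact} convert it into a bound at a given time.

\begin{lemma}\label{lem:det}
Let $C_*\ge1$. There are $M_0$ and $C$, depending only on $n$ and $C_*$, such that the following holds. Let $M\ge M_0$, $1\le K\le M^n$, $T\ge M^2$ and $\pi_j=(N+j+1)/K$ with $0\le N\le C_*KT$. Suppose that $S_t\le C_*(Mt+T)$ for $t\le T$, and that some stream is $(M/C_*,2C_*^2)$-regular at all integer scales in $[T/M,T]$. Then
\[
\det\Sigma_T\le Cg^3\,\frac{MT}{\pi_T}.
\]
If $n=1$, then also $\Sigma_T\le CKM/g$.
\end{lemma}
\begin{proof}
Constants in this proof may depend on $C_*$. Set $y_t=0$ for $t>T$, which does not affect $\Sigma_T$. Note that $\pi_{2T}\le CT$. Put
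\[
a_*=MT/g,\qquad b_*=\max\{1,TB_T/K\},\qquad z_t=\pi_t\det\Sigma_t/a_*=(A_t/a_*)\,\pi_tB_t .
\]
For $T/g\le t\le T$, apply Lemma~\ref{lem:A} with $k=\lfloor t/((n+2)g)\rfloor\ge T/M$. Its hypotheses hold for large $M$: we have $e^{-t/k}KS_t\le2C_*t/M$, and $\sum_se^{-2s/k}|y_s|^2\le2C_*Mk$ by \eqref{abel}. Hence $A_t\ge c(t/T)a_*$. Also $\pi_tB_t\ge\max\{1,tB_T/K\}\ge(t/T)b_*$. Using $\det\Sigma_t\ge1$ for small $t$ and Lemma~\ref{lem:fact} for large $t$, we obtain
\[
z_t\ge
\begin{cases}
M^{-n-1}(t+1)/T,&0\le t<T/g,\\
c\,(t/T)^2\,b_*,&T/g\le t\le T,\\
A_T/a_*,&T<t\le2T.
\end{cases}
\]
Multiply these bounds, and use $M^{T/g}=e^T$, $T!\ge(T/e)^T$ and \eqref{detH}. The result is
\begin{equation}\label{twodet}
e^{-CT}b_*^{T/2}\le\frac{\det H_T}{a_*^{T+1}},\qquad e^{-CT}\Big(\frac{A_T}{a_*}\Big)^T\le\frac{\det H_{2T}}{a_*^{2T+1}} .
\end{equation}
By Hadamard's inequality, $\det H_T\le(\pi_T+S_T)^{T+1}\le(Cga_*)^{T+1}$. Thus $B_T\le Cg^3K/T$. Together with $B_T\le K/(N+1)$, this gives $B_T\le Cg^3/\pi_T$. As $A_T\le CMT$, the first assertion follows.

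Now let $n=1$ and $t\in\{T,2T\}$. Then $H_t=\Pi+Y^\top Y$, where $\Pi=\diag(\pi_j)_{j\le t}$ and $Y=(y_{s-j})_{s,j\le t}$ is a square matrix. By the Cauchy--Binet formula,
\[
\det H_t=\sum_{|\mathcal I|=|\mathcal J|}(\det Y_{\mathcal I\mathcal J})^2\prod_{j\notin\mathcal J}\pi_j .
\]
For $0<r<1$ let $Y^{(r)}=(r^{s-j}y_{s-j})$. Its minor on $(\mathcal I,\mathcal J)$ is $r^\sigma\det Y_{\mathcal I\mathcal J}$, where
\[
\sigma=\sum_{s\in\mathcal I}s-\sum_{j\in\mathcal J}j=\sum_{j\notin\mathcal J}j-\sum_{s\notin\mathcal I}s\le t\,|\mathcal J^c| .
\]
Comparing the two Cauchy--Binet expansions and then using Hadamard's inequality,
\[
\det H_t\le\det\big(r^{-2t}\Pi+Y^{(r)\top}Y^{(r)}\big)\le\Big(r^{-2t}\pi_t+\sum_sr^{2s}y_s^2\Big)^{t+1}.
\]
Take $r=e^{-g/(8T)}$. Then $r^{-2t}\pi_t\le C\sqrt M\,T\le Ca_*$, and the sum is at most $Ca_*$ by \eqref{abel}. Now \eqref{twodet} yields $b_*\le C$ and $A_T\le Ca_*$. Hence $\Sigma_T=A_TB_T\le CKM/g$.
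\end{proof}

For $n\ge2$, we must also prevent one eigenvalue of $\Sigma_T$ from carrying the whole determinant. This is where the signal $p$ is used.

\begin{lemma}\label{lem:iso}
Let $n\ge2$ and $0<\delta<1/8$. There are $q>1$, $\epsilon_0>0$ and $M_0$, depending only on $n$ and $\delta$, such that the following holds. Let $M\ge M_0$, $T\ge M^{n+1}$, $S_T\le M^2T$ and $X=(MT/\pi_T)^{1/n}\le M$. Suppose that for every real $k\in[T/M^n,\,T/(2qng)]$ we can write
\begin{equation}\label{repr}
\sum_{t\le T}y_tz^t=\sqrt M\;\Xi(z)\,\big(p(z)+E(z)\big),\qquad \|E\|_{2,2qk}^2\le\epsilon_0k .
\end{equation}
Here $E$ and $\Xi$ are analytic in the disc and may depend on $k$, and $\Xi$ is a diagonal matrix whose diagonal entries have moduli in $[1/2,2e^n]$ for $e^{-q/k}\le|z|<1$. Then
\[
\lambda_{\min}(\Sigma_T)\ge\tfrac12XM^{-8\delta}.
\]
\end{lemma}
\begin{proof}
Let $s=\lambda_{\min}(\Sigma_T)\ge1$. We may assume $s\le X$. Let $\psi$ attain the minimum in \eqref{dual} for a corresponding unit eigenvector, so that $|\psi(0)|=1$ and $\|\psi\|_2^2\le s$. We show that $\psi$ must grow at a definite rate towards the unit circle. Put
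\[
k_0=M^{3\delta}T/X^{n-1}\ge T/M^n,\qquad k_1=T/(2qng),
\]
and let $k\in[k_0,k_1]$. We take $M_0>q$, so that $k>q$.

\textbf{(1) The filter nearly annihilates the data.}
Let $h=\psi^\top\sum_{t\le T}y_tz^t$. By \eqref{dual}, the part of $h$ of degree at most $T$ has squared $L^2$ norm at most $s\pi_T$. Moreover $\|h\|_1\le\sqrt{sS_T}$, $e^{-T/(2qk)}\le M^{-n}$, and $M^{-2n}S_T\le M^{1-n}T\le\pi_T$. Hence \eqref{vanish} gives
\begin{equation}\label{hsmall}
\|h\|_{1,2qk}\le3\sqrt{X\pi_T}=3\sqrt{MT/X^{n-1}}\le3M^{-3\delta/2}\sqrt{Mk}.
\end{equation}

\textbf{(2) Local growth.}
Let $\mathcal D$ be the open disc with diameter $[1/q,q]$, and let $\mu$ be its harmonic measure at the point $1$. The boundary is parametrized by $\zeta=(1+w)/(1-w)$ with $|w|=(q-1)/(q+1)$, and $\mu$ is uniform in $w$. Since $\operatorname{Re}\zeta=(1-|w|^2)/|1-w|^2$,
\begin{equation}\label{harm}
\int\log\operatorname{Re}\zeta\,d\mu=\log(1-|w|^2)\le\log(4/q).
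\end{equation}
For a frequency $\omega$, we regard functions of $z$ as functions of $\zeta\in\overline{\mathcal D}$ through $z=e^{\mathrm i\omega-\zeta/k}$. By \eqref{probe} and Lemma~\ref{corona}, there is an analytic $\chi$ on $\mathcal D$ with $\chi^\top p=1$ and $|\chi|\le C_q/\sqrt k$. Define
\[
U=\max\{|\psi|,M^{-\delta}\},\qquad \tilde\psi=\Xi\psi-(\psi^\top\Xi p)\chi=\Xi\psi-\big(h/\sqrt M-\psi^\top\Xi E\big)\chi .
\]
Then $\tilde\psi^\top p=0$. Call $\omega$ \emph{good} if $|E|\le c_q\sqrt k$ and $|h|\le c_qM^{-\delta}\sqrt{Mk}$ on $\mathcal D$. Here $c_q$ is chosen so small that these bounds imply $|\tilde\psi-\Xi\psi|\le U/4$ on $\mathcal D$.

The identity $\tilde\psi^\top p=0$ says that the binary form $\sum_i\tilde\psi_iZ_0^{n-i}Z_1^{i-1}$ vanishes at $(F_0,F_1)\ne0$. The form therefore equals $F_1Z_0-F_0Z_1$ times a form of degree $n-2$, with coefficient vector $\phi$. Multiplication by a nonzero linear form is injective, so $\phi$ is analytic on $\mathcal D$. By homogeneity and compactness, $|\tilde\psi|\asymp|F||\phi|$.

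Suppose that $\omega$ is good and that $|\psi|\ge M^{-\delta}$ at $\zeta=1$. Then $|\phi|\le CU/|F|$ on $\mathcal D$, and $|\phi|\ge cU/|F|$ at $\zeta=1$, with constants independent of $q$. Since $\log|\phi|$ is subharmonic, \eqref{probe} and \eqref{harm} give
\begin{equation}\label{gain}
\int\log U\,d\mu-\log U\big|_{\zeta=1}\ge\alpha\log q-C\ge(1-2\delta)\alpha\log q .
\end{equation}
We fix $q$ so large that the last inequality holds. For every other $\omega$, the left side of \eqref{gain} is nonnegative, because $\log U$ is subharmonic.

\textbf{(3) Averaging over frequencies.}
Let $L_\delta=\delta^{-1}\log(1/\delta)$ and $\beta=L_\delta/g$, which is at most $1$ for large $M$. Define
\[
W(k)=\int_\T U(e^{\mathrm i\omega-1/k})^\beta .
\]
This function is nondecreasing, and $1\le W\le(1+s)^{\beta/2}$ at all scales. Likewise $\int_\T U^{2\beta}\le(1+s)^\beta\le e^{2L_\delta}$.

The mean value inequality on discs of radius $1/(2q)$ shows that $\int_\T\sup_{\zeta\in\mathcal D}|f|\le C_q\|f\|_{1,2qk}$ for every analytic $f$. By \eqref{repr}, \eqref{hsmall} and Markov's inequality, the frequencies that are not good have normalized measure at most $C_q(\sqrt{\epsilon_0}+M^{-\delta/2})$. Choose $\epsilon_0$ and $M_0$ so that this is at most $\delta^2e^{-2L_\delta}$. By the Cauchy--Schwarz inequality, these frequencies contribute at most $\delta$ to $W(k)$. The frequencies with $|\psi|<M^{-\delta}$ at $\zeta=1$ contribute at most $M^{-\delta\beta}=\delta$.

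Thus \eqref{gain} holds with probability at least $1-2\delta$ when $\omega$ has density $U(e^{\mathrm i\omega-1/k})^\beta/W(k)$. Since $\operatorname{Re}\zeta\ge1/q$, Jensen's inequality, applied first to $\mu$ and then to this density, yields
\[
W(qk)\ge\int_\T\int U^\beta d\mu\ge W(k)\,q^{\beta\alpha(1-4\delta)} .
\]
Iterate over $k=k_0,qk_0,\dots$ while $k\le k_1$. As $2\alpha=1/(n-1)$, we get
\[
2s\ge1+s\ge(k_1/k_0)^{(1-4\delta)/(n-1)}.
\]
This inequality is trivial if $k_1<k_0$. For large $M$ we have $k_1/k_0\ge X^{n-1}M^{-4\delta}$. Hence $2s\ge X^{1-4\delta}M^{-4\delta}\ge XM^{-8\delta}$.
\end{proof}

The last lemma is a Chernoff bound.

\begin{lemma}\label{lem:chern}
Let $z_t\in\R^n$ be an adapted sequence such that, given the past, $z_t$ is Gaussian with arbitrary mean and covariance $V_t$. Let $b_t>0$ be deterministic, let $t$ range over a finite interval, and let $0<\varepsilon<1$. Then
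\[
\mathbb P\Big\{\det V_t\ge b_t^n\text{ for all }t,\ \ \sum|z_t|^2\le(1-\varepsilon)n\sum b_t\Big\}\le\exp\Big(-\frac{\varepsilon^2\sum b_t}{4\max b_t}\Big).
\]
\end{lemma}
\begin{proof}
Let $\gamma>0$. If $\det V_t\ge b_t^n$, Minkowski's determinant inequality bounds the conditional mean of $e^{-\gamma|z_t|^2}$ by
\[
\det(I+2\gamma V_t)^{-1/2}\le(1+2\gamma b_t)^{-n/2}\le\exp(-n\gamma b_t+n\gamma^2b_t^2).
\]
Iterate this bound and apply Markov's inequality with $\gamma=\varepsilon/(2\max b_t)$.
\end{proof}

\subsection{Limits of feedback}
As in \cite{Guo97,GuoICM}, the lower bounds are proved for a random Gaussian parameter.

\begin{theorem}\label{th:lower}
Consider \eqref{model} under Assumption~\ref{A1}, with independent $\theta_j\sim N(0,\lambda_j)$ and $\lambda_0\ge\lambda_1\ge\dots>0$. For every feedback law, distributed or not,
\begin{equation}\label{low1}
\liminf_{T\to\infty}\frac{\sum_{t\le T}|y_{t+1}|^2}{n\sum_{t\le T}(1+nt\lambda_t)^{1/n}}\ge1\quad\text{a.s.}
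\end{equation}
If $\lambda_j=K/(j+1)$, then almost surely
\begin{equation}\label{low2}
\bar J\ge(1+nK)^{1/n}\qquad\text{and}\qquad \bar J^{\,n-1}\log^4(e\bar J)\ge cK,
\end{equation}
where $c>0$ depends only on $n$.
\end{theorem}
\begin{proof}
Condition on the seed. Apply Algorithm~\ref{alg:ls} to all $n$ streams, with $\pi_j=1/\lambda_j$ and $\bar\theta=0$. The inputs are functions of past outputs, so the likelihood of $\theta$ has the same Gaussian form as for fixed regressors (cf.\ \cite{CKS}). By Bayes' formula, $y_{t+1}$ is $N(u_t+\hat x_t,\Sigma_t)$ given $y_0,\dots,y_t$.

\textbf{(1) Proof of \eqref{low1}.}
Fix $T$, and mark with a prime the quantities for the constant weights $\pi'_j=\pi_T$. By \eqref{dual}, $\Sigma'_s\le\Sigma_s$ for $s\le T$. By Lemma~\ref{lem:fact}, $B'_T=\lambda_T$. Write $a(z)=1-z\vartheta(z)$ in \eqref{Adef}, and apply \eqref{budget} with the responses $y_{s+1}$. This gives
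\[
A'_T=\pi_T+|y_0|^2+\sum_{s<T}f_s^\top(\Sigma'_s)^{-1}f_s ,
\]
where $f_s-y_{s+1}$ is a function of $y_0,\dots,y_s$. Therefore
\[
\det\Sigma_T\ge A'_TB'_T\ge1+\lambda_T\sum_{s<T}|\Sigma_s^{-1/2}f_s|^2 .
\]
The vectors $\Sigma_s^{-1/2}f_s$ are conditionally Gaussian with covariance $I$. Let $0<\varepsilon<1$ and $b_t=(1+nt\lambda_t)^{1/n}$. Lemma~\ref{lem:chern} and the Borel--Cantelli lemma show that, almost surely,
\begin{equation}\label{detlow}
\det\Sigma_T\ge1+(1-\varepsilon)nT\lambda_T\ge\big((1-\varepsilon)b_T\big)^n\quad\text{for all large }T .
\end{equation}
Fix $t_0$, and let $t_*$ maximize $b_t$ on $[t_0,T]$. If $t_*\le\sqrt T$, then $b_{t_*}=O(\sqrt T)$. Otherwise we use $b_t\ge b_{t_*}/2$ on $[t_*/2,t_*]$. In both cases $\sum_{t_0\le t\le T}b_t/b_{t_*}$ is at least a constant times $\sqrt T$ for large $T$. Apply Lemma~\ref{lem:chern} to $y_{t+1}$, $t_0\le t\le T$, with the numbers $(1-\varepsilon)b_t$. The resulting probabilities are summable in $T$. Since $t_0$ and $\varepsilon$ are arbitrary, \eqref{detlow} implies \eqref{low1}. The first inequality in \eqref{low2} is a special case.

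\textbf{(2) Proof of the second inequality in \eqref{low2}.}
Let $m_*=\liminf_t(\det\Sigma_t)^{1/n}\ge1$. Lemma~\ref{lem:chern} with constant $b_t$ shows that $m_*\le\bar J$ a.s. Fix rationals $J>e$ and $m\ge1/2$, and put $Q=2nJ$.

On the set where $\det\Sigma_t\ge m^n$ for $t_0\le t\le k-2$, the joint density of $y_0,\dots,y_{k-1}$ is at most $C_{t_0,m}(2\pi m)^{-nk/2}$. The set where no stream is $(m,Q)$-regular at scale $k$ has volume at most $m^{nk/2}$. By the Borel--Cantelli lemma, almost surely on $\{m_*>m\}$, some stream is $(m,Q)$-regular at each large scale.

Now work on $\{m_*>m,\ \bar J<J\}$. There $nK\le J^n$ by part (1), and $S_t\le nJt$ for large $t$. Put $k=\lfloor t/((n+1)\log J)\rfloor$. For large $t$ we have $e^{-t/k}KS_t\le t$, and \eqref{abel} gives $\sum_se^{-2s/k}|y_s|^2\le nJk\le Qmk$. By Lemmas~\ref{lem:fact} and~\ref{lem:A},
\[
\det\Sigma_t\ge\frac{KA_t}{t+1}\ge\frac{cKm}{\log^4J}\quad\text{for all large }t .
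\]
Letting $m\uparrow m_*$ gives $m_*^{\,n-1}\log^4J\ge cK$. Finally use $m_*\le\bar J$, and let $J$ decrease to $\max\{e,\bar J\}\le e\bar J$.
\end{proof}

\subsection{Closed-loop stability}
\begin{theorem}\label{th:upper}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $K\ge1$ and $\rho>0$. The parameters of Algorithm~\ref{alg:ctl} can be chosen so that, for every $\theta$ with $\kappa(\theta)\le K$, almost surely
\[
\bar J\le e^{CK}\quad\text{if }n=1,\qquad\qquad \bar J\le C_\rho\,K^{\frac1{n-1}+\rho}\quad\text{if }n\ge2 .
\]
The algorithm may be started at any finite stopping time, after arbitrary earlier inputs. Moreover, there is a single feedback law, using no communication, that stabilizes the whole class $\{\kappa<\infty\}$.
\end{theorem}
\begin{proof}
The constants are chosen in the following order. The constants $C_1,C_2\ge1$ below depend only on $n$. If $n=1$, put $\epsilon=1$. If $n\ge2$, fix $\delta<1/(10n^2)$, take $q$ and $\epsilon_0$ from Lemma~\ref{lem:iso}, and let $\epsilon$ be a small multiple of $\epsilon_0/q$, determined in part (4). Put $\epsilon'=\epsilon/(4C_1C_2)$, and let $C_*\ge1/\epsilon'$ be large enough for part (3). Finally let
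\begin{equation}\label{Mchoice}
M=e^{C_3K}\quad(n=1),\qquad\qquad M=\max\big\{M_1,\ K^{1/(n-1-9n^2\delta)}\big\}\quad(n\ge2),
\end{equation}
with $C_3$ and $M_1$ large and independent of $K$. It suffices to prove $\bar J\le CM$.

For all large $\ell$, the parameter lies in
\[
\Theta_\ell=\Big\{\theta:\ \sum_{j<T}(j+1)\theta_j^2\le2KT+\ell\ \text{ for all }T\Big\}.
\]
We show that if $\theta\in\Theta_\ell$, then epoch $\ell$ never ends with conditional probability at least $1/2$ given the past. For this purpose, consider the process in which the alarms of this epoch are ignored. We use the clock of the epoch, sums over time start at $0$, and the agent index is omitted where possible. Then
\begin{equation}\label{loop}
y_t=\sqrt{M\nu_t}\,(p_t+\sqrt\epsilon\,\eta_t)+e_t,\qquad x_t=\sum_{j\le t}\theta_jy_{t-j}+v_{t+1},\qquad e_0=v_0 .
\end{equation}
Here $v_t=w_t+\sum_{s=1}^{\tau'}\theta_{t-1+s}y_{-s}$ includes the effect of the $\tau'$ outputs before time $0$. For real $0\le s\le t$, the levels satisfy
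\begin{equation}\label{levels}
1\le\frac{\nu_s}{\nu_t}\le\Big(\frac{2(t+1)}{s+1}\Big)^{1/g}.
\end{equation}

\textbf{(1) Parameters of the epoch.}
Choose $L\ge1$ such that independent $N(0,1)$ variables $\xi_s$ satisfy $\sum_{s\le t}\xi_s^2\le2(t+1)+L$ for all $t$, with probability at least $1-1/(8n)$. We arrange that, for each agent, each of the following properties fails with probability at most $1/(8n)$.
\begin{itemize}
\item[(a)] $\sum_{s\le t}\eta_s^2\le2(t+1)+L$ for all $t$.
\item[(b)] For every $T\ge\sqrt N$, the stream $y/\sqrt{\nu_T}$ is $(M/C_*,2C_*^2)$-regular at all integer scales in $[T/M,T]$.
\item[(c)] $\sum_{j\le t}\pi_j(\theta_j-\bar\theta_j)^2\le7(t+1)$ for all $t$.
\item[(d)] $\sum_{s\le t}v_s^2\le6(t+1)\nu_t$ for all $t$.
\end{itemize}
For (a) this is the choice of $L$. For (b), note that for $s\le T$ the value $y_s/\sqrt{\nu_T}$ contains an independent Gaussian term of variance at least $\epsilon M\ge M/C_*$. By \eqref{regprob}, the failure probability is at most $\sum_{k\ge\sqrt N/M}Mk\,2^{-k}$. Choose $N\ge\ell$ so large that this is at most $1/(8n)$ and that
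\begin{equation}\label{Nchoice}
\epsilon'N/K\ge\sqrt N\ge L^2M^{n+2}.
\end{equation}

For (c), write $\theta(z)=\sum\theta_jz^j$. During the pulse, $(1-z\theta(z))Y(z)\equiv\Lambda_i+V(z)$ modulo $z^{N+1}$, where $V$ collects the noise and the effect of the outputs before the pulse. Hence
\[
1-z\bar\theta(z)\equiv(1-z\theta(z))\,\frac{\Lambda_i+V(0)}{\Lambda_i+V(z)}\pmod{z^{N+1}}.
\]
On $\Theta_\ell$ we have $\theta_j^2\le2K+\ell$. So, with probability at least $1-1/(8n)$, the coefficients of $V$ are bounded by a number that the agent knows before the pulse. On this event $\bar\theta_j\to\theta_j$ for $j<N$ as $\Lambda_i\to\infty$, uniformly on $\Theta_\ell$. Choose $\Lambda_i$ so that $\sum_{j<N}\pi_j(\theta_j-\bar\theta_j)^2\le1$. For $j\ge N$ we have $\pi_j\le2(j+1)/K$. Since $N\ge\ell$, these terms contribute at most $6(t+1)$, and (c) follows.

For (d), summation by parts gives $\sum_{j<T}\theta_j^2\le(2K+\ell)(1+\log T)$ on $\Theta_\ell$. By Minkowski's inequality, with probability at least $1-1/(8n)$, for all $t$,
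\[
\sum_{s\le t}v_s^2\le4(t+1)+2L+2\Big(\sum_{s=1}^{\tau'}|y_{-s}|\Big)^2(2K+\ell)\big(1+\log(t+\tau')\big).
\]
Since $(t+1)\nu_{t,i}\ge\nu_i\sqrt{t+1}$, the agent can choose $\nu_i$ at time $-1$ so that (d) follows.

Thus (a)--(d) hold for all agents with probability at least $1/2$. We work on this event. There is no alarm at time $0$, because $e_0^2\le6\nu_0$ and $M$ is large.

\textbf{(2) Reduction to a bound on $\Sigma_T$.}
Let $\Sigma_T$ be the matrix that a given agent computes at time $T$, and let $\sigma_*=\epsilon M/C_1$, which is at least $2$ for large $M$. In parts (3) and (4) we prove that
\begin{equation}\label{claim}
\text{if no agent has raised an alarm up to time $T$, then }\|\Sigma_T\|\le\sigma_* .
\end{equation}
Assume this, and suppose there is no alarm up to time $T$. The normalization is constant on each dyadic block $2^l\le t+1<2^{l+1}$. So the predictions made in a block, up to a time $t\le T$, belong to a single run of Algorithm~\ref{alg:ls}. Apply \eqref{budget} to this run with $\vartheta=\theta$. By (c) and (d), its right side is at most $(7+12n)(t+1)$. By \eqref{claim}, the sum of $e_{s+1}^2$ over the times $s\le t$ of the block is at most $(7+12n)\sigma_*(t+1)\nu_t$. By \eqref{levels}, the sum of these bounds over the blocks is dominated by a geometric series. Adding $e_0^2$, we obtain
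\[
\sum_{s\le T+1}e_s^2\le C_1\sigma_*(T+2)\nu_{T+1}=\epsilon M(T+2)\nu_{T+1},
\]
and this inequality defines $C_1$. Hence there is no alarm at time $T+1$. By induction the epoch never ends.

\textbf{(3) Proof of \eqref{claim} for small $T$, and for $n=1$.}
Summation by parts, (a), \eqref{probe} and \eqref{levels} give
\begin{equation}\label{pen}
\sum_{s\le t}\nu_s(p_s^2+\eta_s^2)\le C\sum_{s\le t}\nu_s+L\nu_0\le C(t+L^2)\nu_t .
\end{equation}
As there is no alarm up to time $T$, \eqref{loop} yields
\begin{equation}\label{energy}
\sum_{s\le t}y_s^2\le CM(t+L^2)\nu_t\qquad(t\le T).
\end{equation}
Let $S_t$ now refer to the $n$ streams as normalized at time $T$. Then $S_T\le C_2M(T+L^2)$, and this defines $C_2$. If $T\le\epsilon'N/K$, Lemma~\ref{lem:ls} and \eqref{Nchoice} give
\[
\|\Sigma_T\|\le1+KS_T/N\le1+2\epsilon'C_2M\le\sigma_* .
\]
Let $T>\epsilon'N/K$. For $t\ge T/M$, \eqref{levels} gives $\nu_t/\nu_T\le2e$, and so $S_t\le CMt$. By monotonicity, $S_t\le C_*(Mt+T)$ for all $t\le T$ if $C_*$ is large enough. Together with (b) and \eqref{Nchoice}, this verifies the hypotheses of Lemma~\ref{lem:det}. If $n=1$, the lemma gives $\Sigma_T\le CKM/g=CM/C_3$. This is at most $\sigma_*$ when $C_3$ is large.

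\textbf{(4) Proof of \eqref{claim} for $n\ge2$ and $T>\epsilon'N/K$.}
We apply Lemma~\ref{lem:iso}. For large $M$ we have $S_T\le M^2T$, and \eqref{Mchoice} gives $X\le(KM)^{1/n}\le M^{1-9n\delta}$. Let $k\in[T/M^n,T/(2qng)]$. Then $k\ge L^2M^2$ and $kg\le T-\DG$. The normalized streams have the form \eqref{repr} with
\[
\Xi_{jj}(z)=z^{d_j}\sqrt{\nu_{k,j}/\nu_{T,j}} .
\]
By \eqref{levels}, these entries have the required moduli for large $M$. The $j$th component of $E$ is $E'+E''$, where, for the signals of agent $j$,
\[
E'_t=\frac{\sqrt{\epsilon\nu_t}\,\eta_t+e_t/\sqrt M}{\sqrt{\nu_k}}\,\I_{\{t\le T-d_j\}},\qquad
E''_t=\Big(\sqrt{\nu_t/\nu_k}\;\I_{\{t\le T-d_j\}}-1\Big)p_t .
\]
By \eqref{pen} and the absence of alarms, $\sum_{s\le t}(E'_s)^2\le C\epsilon(t+k)$ for all $t$. So $\|E'\|_{2,2qk}^2\le C\epsilon qk$ by \eqref{abel}.

For $E''$ we distinguish three ranges. For $t<k/g$, the factor in parentheses lies between $0$ and $\sqrt{\nu_t/\nu_k}$. For $k/g\le t\le kg$, it is $O(g^{-1}\log g)$ by \eqref{levels}. For $t>kg$, its modulus is at most $1$. With \eqref{pen} and \eqref{probe}, this gives
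\[
\|E''\|_{2,2qk}^2\le Ck\big(g^{-1}+qg^{-2}\log^2g+qe^{-g/(2q)}\big).
\]
Thus \eqref{repr} holds if $\epsilon$ is a small multiple of $\epsilon_0/q$ and $M_1$ is large. Lemmas~\ref{lem:det} and~\ref{lem:iso} now yield
\[
\|\Sigma_T\|\le\frac{\det\Sigma_T}{\lambda_{\min}(\Sigma_T)^{n-1}}\le C_\delta\,g^3XM^{8n\delta}\le C_\delta\,g^3M^{1-n\delta}\le\sigma_*
\]
for large $M_1$. This proves \eqref{claim}.

\textbf{(5) Conclusion.}
Every epoch of large index is the last one with conditional probability at least $1/2$. Hence almost surely some epoch never ends. In that epoch no alarm occurs, and $\nu_t=1$ for large $t$. By \eqref{loop}, \eqref{probe} and the strong law of large numbers, $\bar J\le CM$. The argument did not use the inputs applied before the first epoch.

For the last assertion, let each agent run the one-agent algorithm with $K=\ell$ and $M=e^{C_3\ell}$ in epoch $\ell$. Every $\theta$ with $\kappa(\theta)<\infty$ lies in the corresponding set $\Theta_\ell$ for all large $\ell$. So again some epoch never ends, and $\bar J<\infty$ a.s.
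\end{proof}

\begin{remark}
Lemma~\ref{lem:det} indicates where the exponents come from. At output power $M$, the determinant of the innovation covariance is at most about $KM$. The loop can be closed when each of the $n$ eigenvalues is small compared with $M$, which calls for $KM\ll M^n$. For $n=1$ the powers of $M$ cancel, and only the factor $1/\log M$ is left to absorb $K$.
\end{remark}

\subsection{Regret analysis}
When $\kappa(\theta)=0$, probing is needed only during a transient, and the accumulated regret relative to the minimum variance controller is sublinear.

\begin{theorem}\label{th:opt}
Under Assumption~\ref{A1} there is a single feedback law, using no communication, such that for every $\theta$ with $\kappa(\theta)=0$,
\[
\sum_{t\le T}|y_t-w_t|^2=o(T)\quad\text{a.s.},\qquad\text{and hence}\qquad\bar J=1\quad\text{a.s.}
\]
\end{theorem}
\begin{proof}
It suffices to treat $n=1$. Let $J_0\ge1$ be the bound of Theorem~\ref{th:upper} for $K=1$. Put $Q=2J_0+3$, $\mu_t=\sum_{j\le t}\theta_jy_{t-j}$ and $I_t=\I_{\{S_t\le Qt\}}$. The original clock is used throughout. Parts (1) and (2) hold under any feedback law.

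\textbf{(1) One predictor.}
Fix $K\in(0,1]$, and run Algorithm~\ref{alg:ls} from time $0$ with $\pi_j=(j+1)/K$ and $\bar\theta=0$. Let $\varepsilon_t=\mu_t-\hat x_t$. We claim that
\begin{equation}\label{onepred}
\limsup_{T\to\infty}\frac1T\sum_{t\le T}I_t\varepsilon_t^2\le CK^{1/4}\quad\text{a.s.}
\end{equation}
By \eqref{regprob}, the output is almost surely $(1,8Q^2)$-regular at all large scales. Let $T$ be large with $I_T=1$. By \eqref{detH}, Hadamard's inequality and $\log(1+x)\le\sqrt x$,
\begin{equation}\label{logsum}
\sum_{t\le T}\log\Sigma_t\le\sum_{j\le T}\log\Big(1+\frac{KQT}{j+1}\Big)\le3\sqrt{KQ}\,T .
\end{equation}
So $\Sigma_t\le C$ for some $t\in[T/2,T]$. Lemma~\ref{lem:A} with $k=\lfloor t/(2Q)\rfloor$ gives $A_t\ge cT$. By Lemma~\ref{lem:fact}, $B_T\le B_t\le C/T$ and $A_T\le2QT$. Hence $\Sigma_T\le C$, with $C$ independent of $K$.

Since $\kappa(\theta)=0$, \eqref{budget} gives $\sum_{t\le T}(\varepsilon_t+w_{t+1})^2/\Sigma_t\le o(T)+\sum_{t\le T}w_{t+1}^2$. By the strong law for martingales \cite[Theorem~2.8]{CG},
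\[
\sum_{t\le T}\frac{\varepsilon_tw_{t+1}}{\Sigma_t}=o\Big(\sum_{t\le T}\frac{\varepsilon_t^2}{\Sigma_t}\Big)+O(1)\quad\text{a.s.}
\]
Also $(1-1/\Sigma_t)^2\le\log\Sigma_t$. The Cauchy--Schwarz inequality and \eqref{logsum} therefore give
\[
\sum_{t\le T}w_{t+1}^2\Big(1-\frac1{\Sigma_t}\Big)\le\Big(\sum_{t\le T}w_{t+1}^4\Big)^{1/2}\big(3\sqrt{KQ}\,T\big)^{1/2}\le CK^{1/4}T .
\]
Consequently $\sum_{t\le T}\varepsilon_t^2/\Sigma_t\le CK^{1/4}T$ for all large $T$ with $I_T=1$. Since $I_t\Sigma_t\le C$ for large $t$, and the sum in \eqref{onepred} grows only when $I_T=1$, the claim follows.

\textbf{(2) Aggregation.}
We combine these predictors by a comparison rule in the spirit of \cite{Lepski}. Write $\|a\|_{(T)}^2=T^{-1}\sum_{t\le T}a_t^2$. By \eqref{onepred} there are constants $K_l$, independent of $\theta$, whose predictors $\hat x^l$ satisfy $\limsup_T\|I(\mu-\hat x^l)\|_{(T)}\le2^{-l}$ a.s. Define
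\[
\Delta_t^l=I_t(\hat x_t^{l+1}-\hat x_t^l),\qquad \chi_t^l=\I_{\{\sum_{s\le t}(\Delta_s^l)^2\le4^{1-l}t\}},\qquad
x_t^*=\hat x_t^1+\sum_{l=1}^t\chi_t^l\Delta_t^l .
\]
Then $\|\chi^l\Delta^l\|_{(T)}\le2^{1-l}$ for all $T$ and $l$. For each fixed $l$, almost surely $\chi_t^l=1$ for all large $t$, because $\limsup_T\|\Delta^l\|_{(T)}<2^{1-l}$. Telescoping the terms with $l<l_0$ gives
\[
\limsup_{T\to\infty}\|I(\mu-x^*)\|_{(T)}\le2^{-l_0}+\sum_{l\ge l_0}2^{1-l}.
\]
Since $l_0$ is arbitrary,
\begin{equation}\label{agg}
\sum_{t\le T}I_t(\mu_t-x_t^*)^2=o(T)\quad\text{a.s.}
\end{equation}

\textbf{(3) The controller.}
The law alternates between two modes, starting with the first. In the first mode, it runs a new copy of Algorithm~\ref{alg:ctl} with $K=1$ until $S_t\le2J_0t$. In the second mode, it applies $u_t=-x_t^*$ until $S_t>Qt$.

By Theorem~\ref{th:upper}, every visit to the first mode ends almost surely. In the second mode, $I_t=1$ and $y_{t+1}=w_{t+1}+\mu_t-x_t^*$. If this mode is active at time $T$, then \eqref{agg} gives
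\[
S_{T+1}\le2J_0T+2\sum_{t\le T}w_{t+1}^2+o(T)=(Q-1+o(1))T .
\]
So the second mode cannot end at a large time. It is therefore eventually active for ever, and \eqref{agg} proves the theorem.
\end{proof}

\subsection{The critical rate and the value of cooperation}
\begin{theorem}\label{th:main}
Under Assumptions~\ref{A1} and~\ref{A2}, we have $J_n(0)=1$, and $(1+nK)^{1/n}\le J_n(K)<\infty$ for every $K>0$. For $K\ge2$ and every $\rho>0$,
\begin{align*}
\exp(cK^{1/4}-1)&\le J_1(K)\le\exp(CK),\\
c\,\Big(\frac K{\log^4K}\Big)^{\frac1{n-1}}&\le J_n(K)\le C_\rho\,K^{\frac1{n-1}+\rho}\qquad(n\ge2).
\end{align*}
The lower bounds also hold for centralized feedback laws.
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{th:upper} and~\ref{th:opt}. The bound $\bar J\ge1$ always holds, by Lemma~\ref{lem:chern}. If the $\theta_j\sim N(0,K/(j+1))$ are independent, then $\kappa(\theta)=K$ a.s.\ by the strong law. By Fubini's theorem, for every feedback law there is a fixed $\theta$ with $\kappa(\theta)=K$ for which \eqref{low2} holds a.s. This gives the remaining lower bounds.
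\end{proof}

\begin{corollary}\label{cor}
Let Assumption~\ref{A1} hold and let $n\ge1$. The following statements hold both for distributed and for centralized laws.
\begin{itemize}
\item[(i)] Let $\theta_j\sim N(0,\lambda_j)$ be independent, with $\lambda_j>0$ nonincreasing. If $j\lambda_j$ is bounded, some law gives $\bar J<\infty$ a.s.; otherwise every law gives $\bar J=\infty$ a.s. If $j\lambda_j\to0$, some law gives $\bar J=1$ a.s.; otherwise every law gives $\bar J>1$ a.s.
\item[(ii)] Let $\varphi\ge1$ be nondecreasing. The class of all $\theta$ with $\sum_{j<T}(j+1)\theta_j^2=O(T\varphi(T))$ is stabilizable if and only if $\varphi$ is bounded.
\item[(iii)] Let $L>0$, $s\ge0$ and $1\le q\le\infty$. The class $\{|\theta_j|\le L(j+1)^{-s}\text{ for all }j\}$ is stabilizable if and only if $s\ge1/2$. The ball $\{\|\theta\|_{\ell^q}\le L\}$ is stabilizable if and only if $q\le2$.
\end{itemize}
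\end{corollary}
\begin{proof}
(i) The strong law gives $\kappa(\theta)\le\limsup_jj\lambda_j$ a.s., so the positive statements follow from Theorems~\ref{th:upper} and~\ref{th:opt}. Suppose $T\lambda_T\ge2a$ for infinitely many $T$. Then $t\lambda_t\ge a$ on $[T/2,T]$, and \eqref{low1} gives $\bar J\ge\frac12+\frac12(1+na)^{1/n}$. This proves both negative statements.

(ii) If $\varphi$ is bounded, the class is $\{\kappa<\infty\}$. Otherwise let $\lambda_j=\min_{l\le j}\varphi(l)/(l+1)$. This sequence is nonincreasing, $(j+1)\lambda_j\le\varphi(j)$, and $j\lambda_j\to\infty$. The Gaussian parameter lies in the class almost surely, and (i) applies.

(iii) We have $\kappa\le L^2$ on the first class if $s\ge1/2$, and $\kappa=0$ on $\ell^2$ by Kronecker's lemma. In the other cases take $\lambda_j=(j+1)^{-2s'}$, where $s<s'<1/2$ or $1/q<s'<1/2$, respectively. The class then has positive Gaussian probability, while $\bar J=\infty$ a.s.\ by (i).
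\end{proof}

\begin{remark}
The size of the network does not move the threshold, but it determines the cost at the threshold. With unit input gain, each agent can cancel any term that it can predict. The agents do not act on each other's plants. The gap between $J_1(K)$ and $J_2(K)=K^{1+o(1)}$ is therefore due entirely to shared data and coordinated probing.
\end{remark}

\section{Concluding Remarks}\label{sec:concl}
For scalar autoregressions with infinitely many unknown coefficients, known input gain and Gaussian noise, this paper has identified $j^{-1/2}$ as the critical decay rate for adaptive stabilization of the output. Faster decay permits minimum variance control, and slower decay defeats every feedback law in the sense of Corollary~\ref{cor}. At the critical rate, the optimal cost of $n\ge2$ cooperating agents grows with the exponent $1/(n-1)$, while that of a lone agent grows faster than any power.

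Several questions remain open. For one agent, the exponents $1/4$ and $1$ in Theorem~\ref{th:main} do not match. The controllers are designed to establish what is possible: their transients are not estimated, and their memory grows with time. We do not know whether the plain certainty equivalence LS regulator, without probing or restarts, is stable up to the same threshold. Unknown input dynamics, input costs and non-Gaussian noise are not treated.

\begin{thebibliography}{99}
\bibitem{Boveiri} M. Boveiri and P. Mohajerin Esfahani, \emph{Discrete-time adaptive control in high dimensions: Near dimension-free performance via mirror descent}, arXiv:2608.02256, 2026.
\bibitem{Carleson} L. Carleson, \emph{Interpolations by bounded analytic functions and the corona problem}, Ann. of Math., 76 (1962), pp. 547--559.
\bibitem{CG} H.-F. Chen and L. Guo, \emph{Identification and Stochastic Adaptive Control}, Birkh\"auser, Boston, 1991.
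\bibitem{CKS} H.-F. Chen, P. R. Kumar, and J. H. van Schuppen, \emph{On Kalman filtering for conditionally Gaussian systems with random matrices}, Systems Control Lett., 13 (1989), pp. 397--404.
\bibitem{CV} S.-J. Chern and J. D. Vaaler, \emph{The distribution of values of Mahler's measure}, J. Reine Angew. Math., 540 (2001), pp. 1--47.
\bibitem{CK} J. M. Cioffi and T. Kailath, \emph{Fast, recursive-least-squares transversal filters for adaptive filtering}, IEEE Trans. Acoust. Speech Signal Process., 32 (1984), pp. 304--337.
\bibitem{FB} M. Fu and B. R. Barmish, \emph{Adaptive stabilization of linear systems via switching control}, IEEE Trans. Automat. Control, 31 (1986), pp. 1097--1103.
\bibitem{GL} D. Gan and Z. Liu, \emph{Distributed online learning with growing dimensions for stochastic large regression}, arXiv:2610.39197, 2026.
\bibitem{GXLZ} D. Gan, S. Xie, Z. Liu, and X. Zhang, \emph{Distributed adaptive estimation for stochastic large regression models}, arXiv:2604.25468, 2026.
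\bibitem{Garnett} J. B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, New York, 1981.
\bibitem{Guo97} L. Guo, \emph{On critical stability of discrete-time adaptive nonlinear control}, IEEE Trans. Automat. Control, 42 (1997), pp. 1488--1499.
\bibitem{GuoICM} L. Guo, \emph{Exploring the capability and limits of the feedback mechanism}, in Proceedings of the International Congress of Mathematicians, Beijing, 2002; arXiv:math/0305011.
\bibitem{GuoChen} L. Guo and H.-F. Chen, \emph{The \AA str\"om--Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers}, IEEE Trans. Automat. Control, 36 (1991), pp. 802--812.
\bibitem{GHH} L. Guo, D. W. Huang, and E. J. Hannan, \emph{On ARX($\infty$) approximation}, J. Multivariate Anal., 32 (1990), pp. 17--47.
\bibitem{Lepski} O. V. Lepskii, \emph{On a problem of adaptive estimation in Gaussian white noise}, Theory Probab. Appl., 35 (1990), pp. 454--466.
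\bibitem{LWM} Z. Liu, D. Wang, and B. Mu, \emph{Asymptotic properties of least-squares estimators for ARX($\infty$) models under relaxed noise moment conditions}, arXiv:2612.44537.
\bibitem{LMF} L. Ljung, M. Morf, and D. Falconer, \emph{Fast calculation of gain matrices for recursive estimation schemes}, Internat. J. Control, 27 (1978), pp. 1--19.
\bibitem{LW} L. Ljung and B. Wahlberg, \emph{Asymptotic properties of the least-squares method for estimating transfer functions and disturbance spectra}, Adv. in Appl. Probab., 24 (1992), pp. 412--440.
\bibitem{MD} N. C. Martins and M. A. Dahleh, \emph{Feedback control in the presence of noisy channels: ``Bode-like'' fundamental limitations of performance}, IEEE Trans. Automat. Control, 53 (2008), pp. 1604--1615.
\bibitem{Perdomo} J. C. Perdomo, M. Simchowitz, A. Agarwal, and P. Bartlett, \emph{Towards a dimension-free understanding of adaptive linear control}, arXiv:2103.10620, 2021.
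\bibitem{PLK} L. Praly, S.-F. Lin, and P. R. Kumar, \emph{A robust adaptive minimum variance controller}, SIAM J. Control Optim., 27 (1989), pp. 235--266.
\bibitem{RU} W. Ramey and D. Ullrich, \emph{Bounded mean oscillation of Bloch pull-backs}, Math. Ann., 291 (1991), pp. 591--606.
\bibitem{XieGuo} L.-L. Xie and L. Guo, \emph{How much uncertainty can be dealt with by feedback?}, IEEE Trans. Automat. Control, 45 (2000), pp. 2203--2217.
\bibitem{XZG} S. Xie, Y. Zhang, and L. Guo, \emph{Convergence of a distributed least squares}, IEEE Trans. Automat. Control, 66 (2021), pp. 4952--4959.
\end{thebibliography}
\end{document}
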